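\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\levy}{\mathcal{L}}
\newcommand{\slevy}{\widetilde{\mathcal{L}}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1.---}\ }

\title{Generalized Lyapunov exponent for symmetric L\'evy disorder:\\
an elementary proof of the universal high energy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-dimensional Schr\"odinger equation is considered for a potential given by a
symmetric L\'evy noise, whose exponent behaves as $c|s|^\alpha$ at the origin, with
$0<\alpha\le2$. Texier found that the growth rate of the $q$-th moment of the amplitude of
the solution (the generalized Lyapunov exponent) takes a universal form at high energy,
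for $-2-\alpha<q<\alpha$. A short proof is given here, for all these potentials and on the
whole interval. An explicit test function shows that the phase of the solution may be
averaged out, and one Feynman parameter turns the phase average into Euler's Beta integral.
The argument needs no spectral problem and no Bessel function, and it bounds the error made
by averaging.
\end{abstract}

In a one-dimensional random medium, the amplitude of a wave with given initial data grows
exponentially and fluctuates strongly. The growth rate $\Lambda(q)$ of its $q$-th moment is
called the \textit{generalized Lyapunov exponent} (GLE). Single parameter scaling (SPS)
\cite{ATAF} predicts that, for weak disorder, this function depends on the energy and on the
strength of the disorder only through the ordinary Lyapunov exponent $\gamma_1$. Heavy tails
modify both the relations between the cumulants \cite{DLA,TS} and the energy dependence of
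$\gamma_1$ \cite{BT}. Texier \cite{Tex} accounted for these observations with one formula for
$\Lambda(q)/\gamma_1$, in which the disorder enters only through an index $\alpha$.

His derivation, the only one I know for general $\alpha$, starts from a non-self-adjoint
spectral problem whose boundary conditions come from the representation theory of
$\mathrm{SL}(2,\mathbb{R})$ \cite{Tex19,CTT19}. A Fourier transform leads to a singular
differential equation, which is solved perturbatively with MacDonald functions. A subleading
non-analytic term of the solution is then extracted, by means of a regularised integral and
a tabulated one. The neglected orders are not estimated. For Cauchy disorder ($\alpha=1$),
the formula was later recovered from an exact secular equation for the same spectral
problem \cite{CTT22}.

In this letter the moments are bounded directly, from above and from below. The guiding idea
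is the old one of a uniformly distributed phase \cite{ATAF}. When uniformity is part of the
model, it leads to exact formulae in terms of Legendre functions \cite{NE}. It has been used
for the first two cumulants of the present model \cite[Appendix~F]{Tex19}, and justified for
the Lyapunov exponent of dilute lattice impurities at non-resonant energies \cite{SB}. To
control it I use a perturbed test function, a standard tool of stochastic averaging
\cite{PSV}; see \cite{ADN,KM} for small noise expansions of moment exponents in the Gaussian
case. What is added here is a test function which tolerates heavy tails on the whole range of
$q$, and an elementary evaluation of the average.

\head{Main result}
Let $\psi$ be a real solution of
\begin{equation}
  \label{eq:schr}
  -\psi''(x)+V(x)\,\psi(x)=k^2\psi(x)\:,
\end{equation}
where $W(x)=\int_0^x\D t\,V(t)$ is a symmetric L\'evy process such that
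\begin{equation}
  \label{eq:hyp}
  \mean{e^{-\I sW(x)}}=e^{-x\levy(s)}\:,\qquad
  \lim_{s\to0}\frac{\levy(s)}{|s|^\alpha}=c>0\:,\qquad 0<\alpha\le2\:.
\end{equation}
These are the hypotheses of Ref.~\cite{Tex}. Put $X=(\psi',k\psi)$, take for $X(0)$ any
non-random unit vector, and define
\begin{equation}
  \label{eq:def}
  \Lambda(q)=\lim_{x\to\infty}\frac1x\ln\mean{|X(x)|^q}\:,\qquad
  \gamma_1=\lim_{x\to\infty}\frac1x\mean{\ln|X(x)|}\:.
\end{equation}
The existence of these limits is taken for granted in \cite{Tex}. It is not needed here: each
may be read as an upper or as a lower limit.

\medskip\noindent\textbf{Theorem.}
\textit{Assume \eqref{eq:hyp} and let $\gamma_*=c\,\Gamma(\alpha)/(2k)^\alpha$. As
$k\to\infty$, one has $\gamma_1/\gamma_*\to1$ and, for every $q\in\,]-2-\alpha,\alpha[$,}
\begin{equation}
  \label{eq:main}
  \frac{\Lambda(q)}{\gamma_1}\longrightarrow
  L(q)=\frac2\pi\,\sin\Big(\frac{\pi q}{2}\Big)\,
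  \frac{\Gamma\big(\frac{\alpha-q}2\big)\,\Gamma\big(\frac{\alpha+2+q}2\big)}
       {\Gamma\big(\frac\alpha2\big)\,\Gamma\big(1+\frac\alpha2\big)}\:.
\end{equation}

\noindent
By the duplication formula
$\Gamma(\frac\alpha2)\Gamma(\frac{1+\alpha}2)=2^{1-\alpha}\sqrt\pi\,\Gamma(\alpha)$, this is
Eq.~(3) of Ref.~\cite{Tex}. The definition \eqref{eq:def} uses the norm of the propagated
vector, as in \cite{Tex19,CTT22}. Ref.~\cite{Tex} writes the norm of the transfer matrix
instead. It is shown at the end that \eqref{eq:main} then remains true for $q\ge-1$ but not
for $q<-1$, so that the statement on the full interval has to be understood with
\eqref{eq:def}.

\head{Models}
The basic example is the Frisch-Lloyd potential \cite{FL}
$V(x)=\sum_jv_j\,\delta(x-x_j)$. The positions form a Poisson process of density $\rho$, and
the weights are independent copies of a symmetric variable $v$, so that
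$\levy(s)=\rho\mean{1-\cos sv}$. The vector $X$ is multiplied alternately by
\[
  \begin{pmatrix}1&u_j\\0&1\end{pmatrix}
  \quad\text{and}\quad
  \begin{pmatrix}\cos k\ell_j&-\sin k\ell_j\\ \sin k\ell_j&\phantom{-}\cos k\ell_j\end{pmatrix},
  \qquad u_j=v_j/k\:,\quad \ell_j=x_{j+1}-x_j\:.
\]
For a general $W$, Eq.~\eqref{eq:schr} has its usual meaning \cite{SS}: the pair formed by
$\psi$ and $\chi=\psi'-W\psi$ is the continuous solution of
\begin{equation}
  \label{eq:ode}
  \psi'=\chi+W\psi\:,\qquad \chi'=-k^2\psi-W(\chi+W\psi)\:,
\end{equation}
a linear system with locally bounded coefficients. The estimates will be made for the
Frisch-Lloyd model with \textit{bounded} weights. Their constants depend only on $q$, so that
all other models are reached by a limit.

\head{Formalism}
Consider then bounded weights. Write $X=|X|(\cos\theta,\sin\theta)$ and $z=\cot\theta$.
Between impurities, $|X|$ is constant and $\theta$ increases at speed $k$. An impurity of
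strength $u=v/k$ sends $z$ to $z+u$ and multiplies $|X|^q$ by
\begin{equation}
  J_u(z)=\left(\frac{1+(z+u)^2}{1+z^2}\right)^{q/2}.
\end{equation}
Smooth $\pi$-periodic functions of $\theta$ will be written as functions of $z$. Thus
$\partial_\theta=-(1+z^2)\partial_z$, and the phase average is
$\overline f=\frac1\pi\int_{\mathbb{R}}\D z\,f(z)/(1+z^2)$. An interval $\D x$ contains an
impurity with probability $\rho\,\D x$, hence for such a function
\begin{equation}
  \label{eq:evol}
  \frac{\D}{\D x}\mean{|X|^qf}=\mean{|X|^q\,(k\,\partial_\theta f+Af)}\:,\qquad
  Af(z)=\rho\mean{J_u(z)f(z+u)-f(z)}_u\:.
\end{equation}
(Each impurity changes $|X|^q$ by a bounded factor, so the averages are finite and multiple
impurities contribute $\mathcal{O}(\D x^2)$.) In particular $h=A1$ is the growth rate of the
moment at a given phase. The candidate for the GLE is its average,
\begin{equation}
  \label{eq:cand}
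  \lambda(q)=\overline h=\rho\mean{\overline{J_u}-1}_u\:.
\end{equation}

\head{Phase average in the universal regime}
For $-2<q<0$ and $P,Q>0$, Feynman's parametrisation reads
\[
  P^{q/2}\,Q^{-1-q/2}=-\int_0^1\frac{m_q(w)\,\D w}{wP+(1-w)Q}\:,\qquad
  m_q(w)=\frac{\sin(\pi q/2)}{\pi w}\Big(\frac{1-w}{w}\Big)^{q/2}.
\]
This is Euler's integral $\int_0^\infty\D y\,y^{a-1}/(1+y)=\pi/\sin\pi a$, with $a=-q/2$ and
$y=wP/[(1-w)Q]$. Take $P=1+(z+u)^2$ and $Q=1+z^2$. The left hand side is $J_u(z)/(1+z^2)$, and
the denominator is $(z+wu)^2+1+w(1-w)u^2$. Integrating this Lorentzian over $z$, and
subtracting the same identity at $u=0$, gives
\begin{equation}
  \label{eq:Jbar}
  \overline{J_u}-1=\int_0^1\D w\,m_q(w)\left[1-\frac1{\sqrt{1+w(1-w)u^2}}\right].
\end{equation}
The bracket is $\mathcal{O}(w(1-w))$. Both sides are therefore analytic in the strip
$-4<\mathrm{Re}\,q<2$, and \eqref{eq:Jbar} holds there.

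If $G_1,G_2$ are independent standard Gaussian variables, then
$\mean{\cos(tG_1G_2)}=\langle e^{-t^2G_1^2/2}\rangle=(1+t^2)^{-1/2}$. The smoothed L\'evy
exponent $\slevy(t)=\mean{\levy(tG_1G_2)}$ thus equals
$\rho\mean{1-(1+t^2v^2)^{-1/2}}$, and \eqref{eq:cand} becomes
\begin{equation}
  \label{eq:lambda}
  \lambda(q)=\int_0^1\D w\,m_q(w)\,\slevy\Big(\frac{\sqrt{w(1-w)}}{k}\Big)\:.
\end{equation}

This expression involves only $\levy$, and I take it as the definition of $\lambda(q)$ for any
model \eqref{eq:hyp}. A L\'evy exponent is continuous and $\mathcal{O}(s^2)$ at infinity
\cite{App}, so $\levy(s)$ is bounded by a multiple of $|s|^\alpha+s^2$. By dominated
convergence,
\begin{equation}
  \label{eq:small}
  \lim_{t\to0^+}\frac{\slevy(t)}{t^\alpha}=c\mean{|G_1|^\alpha}^2
  =c\,\frac{2^\alpha}{\pi}\,\Gamma\Big(\frac{1+\alpha}2\Big)^2.
\end{equation}
As $k\to\infty$, the argument of $\slevy$ in \eqref{eq:lambda} tends to zero uniformly in $w$,
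so \eqref{eq:small} may be inserted. What remains is the Beta integral
$\int_0^1\D w\,w^{(\alpha-q)/2-1}(1-w)^{(\alpha+q)/2}$, which converges precisely for
$-2-\alpha<q<\alpha$. On this interval,
\begin{equation}
  \label{eq:asym}
  k^\alpha\lambda(q)\longrightarrow
  \frac{c\,2^\alpha\,\Gamma(\frac{1+\alpha}2)^2}{\pi^2}\,\sin\Big(\frac{\pi q}2\Big)\,
  \frac{\Gamma(\frac{\alpha-q}2)\,\Gamma(\frac{\alpha+2+q}2)}{\Gamma(1+\alpha)}
  =\frac{c\,\Gamma(\alpha)}{2^\alpha}\,L(q)\:,
\end{equation}
by the duplication formula. In other words $\lambda(q)/\gamma_*\to L(q)$.

\head{Bounds on the moments}
It remains to compare $\Lambda$ with $\lambda$. The small parameter is $\beta/k$, where
\begin{equation}
  \beta=8\,\slevy(1/k)+|\lambda(q)|\:.
\end{equation}

\noindent\textbf{Lemma.}
\textit{Let $-4<q<2$. There is a constant $K$, depending only on $q$, such that for every
Frisch-Lloyd model with bounded symmetric weights and $K\beta\le k$,}
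\begin{equation}
  \label{eq:bound}
  \Big|\ln\mean{|X(x)|^q}-\lambda(q)\,x\Big|\le K\,\frac\beta k\,(1+\beta x)
  \qquad\text{\textit{for all }}x\ge0\:.
\end{equation}

\noindent\textit{Proof.}
Constants $C,C_1$ depend only on $q$. All errors will be measured against the function
\[
  b(z)=\rho\mean{\min(1,u^2)\,\big[1+J_u(z)\big]}_u\:.
\]
It may have high peaks, but its average satisfies $\overline b\le\beta$. Indeed, write
$1+\overline{J_u}=2+(\overline{J_u}-1)$. The first term contributes at most $8\slevy(1/k)$,
because $\min(1,u^2)\le4[1-(1+u^2)^{-1/2}]$. The second contributes at most $|\lambda|$,
because its sign does not depend on $u$, by \eqref{eq:Jbar}.

All derivatives of $\ln(1+z^2)$ are bounded. Hence the partial derivatives of $J_u(z)$ up to
third order are at most $CJ_u(z)$ in modulus, and $J_u\le C$ for $|u|\le1$. With
$\|f\|=\sup_z(|f|+|\partial_zf|+|\partial_z^2f|)$, it follows that
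\begin{equation}
  \label{eq:dom}
  |Af|\le C\|f\|\,b\:,\qquad |h|+|\partial_zh|+|\partial_zb|\le C\,b\:.
\end{equation}
For $\partial_zb$ this is immediate. For $Af$, $h=A1$ and
$\partial_zh=\rho\mean{\partial_zJ_u}_u$, bound each term separately when $|u|>1$. When
$|u|\le1$, use Taylor's formula in $u$: the constant term vanishes, the linear term has zero
average by symmetry, and the remainder is at most $Cu^2$ (times $\|f\|$ in the case of $Af$).

Now let $|\varepsilon|\le1$ and $g=h+\varepsilon b$, and define the test function $1+f$ by
\begin{equation}
  \label{eq:test}
  k\,\partial_\theta f=\overline g-g\:,\qquad f|_{\theta=0}=0\:.
\end{equation}
The right hand side has zero average, so $f$ is smooth and $\pi$-periodic. Put
$B=(b+\overline b)/(1+z^2)$. By \eqref{eq:dom},
$|\partial_zf|+|\partial_z^2f|\le CB/k$ and $|\partial_zB|\le CB$. Since
$\int\D z\,B=2\pi\overline b$, one also has $\sup B\le\int\D z\,|\partial_zB|\le C\beta$.
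Therefore $\|f\|\le C\beta/k$, and
\[
  |f|\le\eta\:,\qquad |Af|\le\eta\,b\:,\qquad\text{with }\eta=C_1\beta/k
  \text{ independent of }\varepsilon\:.
\]
Take $K=4C_1$, so that $\eta\le1/4$. By construction,
\begin{equation}
  \label{eq:key}
  (k\,\partial_\theta+A)(1+f)=\lambda+\varepsilon\,\overline b+(Af-\varepsilon b)\:.
\end{equation}
The last bracket is $\le0$ for $\varepsilon=\eta$, and $\ge0$ for $\varepsilon=-\eta$. In both
cases $\lambda+\varepsilon\overline b$ differs from $\lambda(1+f)$ by at most
$2\eta\beta\le4\eta\beta(1+f)$. By \eqref{eq:evol}, the two corresponding averages
$Z_\pm(x)=\mean{|X|^q(1+f)}$ obey
\[
  \frac{\D Z_+}{\D x}\le(\lambda+4\eta\beta)\,Z_+\:,\qquad
  \frac{\D Z_-}{\D x}\ge(\lambda-4\eta\beta)\,Z_-\:.
\]
Integrating from $0$ to $x$, and using $|\ln(1+f)|\le2\eta$ at both ends, gives
\eqref{eq:bound}. \hfill$\square$

\head{Universality}
The bound \eqref{eq:bound} extends to every model \eqref{eq:hyp}, for
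$q\in\,]-2-\alpha,\alpha[$ and $k$ large. Choose $p>1$ such that $pq$ is in the same interval.
By \eqref{eq:small} and \eqref{eq:asym}, $\beta=\mathcal{O}(k^{-\alpha})$. Fix $k$ large enough
for $K\beta\le k$ to hold both at $q$ and at $pq$.

Let $\mathscr{N}$ be a Poisson process of unit rate, independent of $W$, and put
\[
  W_n(x)=\sum_{j=1}^{\mathscr{N}(nx)}v_j\,\mathbf{1}_{|v_j|\le n}\:,\qquad
  v_j=W\Big(\frac jn\Big)-W\Big(\frac{j-1}n\Big)\:.
\]
This is a Frisch-Lloyd model of density $n$ with bounded symmetric weights. Its exponent
satisfies $0\le\levy_n\le n(1-e^{-\levy/n})\le\levy$. Hence $\beta_n\le\beta$ by
\eqref{eq:lambda}, and the Lemma applies to it at $q$ and at $pq$.

Fix $x$. The paths of $W$ are locally bounded, so almost surely
$W_n(t)=W(\mathscr{N}(nt)/n)$ on $[0,x]$ for large $n$. Since $\mathscr{N}(nt)/n\to t$, the
functions $W_n$ converge boundedly to $W$ at its continuity points. These include almost every
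$t$ and, almost surely, the point $x$. Gronwall's inequality for \eqref{eq:ode} then gives
$X_n(x)\to X(x)\neq0$ almost surely. The Lemma at $pq$ bounds $\mean{|X_n(x)|^{pq}}$ uniformly
in $n$, so $\mean{|X_n(x)|^q}\to\mean{|X(x)|^q}$ by uniform integrability. Finally
$W_n(1)\to W(1)$ implies $\levy_n\to\levy$, and $\lambda_n\to\lambda$ follows by dominated
convergence in \eqref{eq:lambda}. Thus \eqref{eq:bound} holds for $W$. Dividing by $x$ and
letting $x\to\infty$,
\begin{equation}
  \label{eq:final}
  \Lambda(q)=\lambda(q)+\mathcal{O}(k^{-1-2\alpha})\:.
\end{equation}
Together with \eqref{eq:asym}, this proves that $\Lambda(q)/\gamma_*\to L(q)$.

\head{Lyapunov exponent and single parameter scaling}
For $0<q<\alpha$, Jensen's inequality gives
\[
  -\frac1q\ln\mean{|X|^{-q}}\le\mean{\ln|X|}\le\frac1q\ln\mean{|X|^q}\:.
\]
Every limit point of $\gamma_1/\gamma_*$ as $k\to\infty$ therefore lies between $-L(-q)/q$ and
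$L(q)/q$. Both tend to $L'(0)=1$ as $q\to0$, so $\gamma_1/\gamma_*\to1$. (If $\gamma_1$ is
defined as $\Lambda'(0)$, convexity gives the same two bounds.) The Theorem is proved.
\hfill$\square$

\medskip
As \eqref{eq:bound} holds at finite length, it also yields SPS for the distribution itself.
Let $k\to\infty$ with $t=\gamma_1x>0$ fixed. Then $\mean{|X(x)|^q}\to e^{tL(q)}$ in a
neighbourhood of $q=0$. Hence $\ln|X(x)|$ converges to a law which depends only on $\alpha$ and
$t$, and its cumulants converge to $t\,L^{(n)}(0)$. In particular the ratio of variance to mean
tends to $L''(0)=2/\alpha$, the value found in \cite{Tex}. For cumulants of order $n\ge2$, no
claim is made here about the other order of limits ($x\to\infty$ first), which amounts to
differentiating \eqref{eq:main}.

\head{Norm of the matrix product}
Let $T$ be the transfer matrix, $X(x)=TX(0)$, and let $\Lambda_T(q)$ be the growth rate of
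$\mean{\|T\|^q}$, with $\|T\|$ the operator norm. If $e_\theta=(\cos\theta,\sin\theta)$ and
$\theta_0$ is the most expanded direction, then
\[
  \|T\|\,|\cos(\theta-\theta_0)|\le|Te_\theta|\le\|T\|\:.
\]
For $q>-1$, the average of $|Te_\theta|^q$ over $\theta$ thus lies between two positive
constants times $\|T\|^q$. Since \eqref{eq:bound} is uniform in $X(0)$, Eq.~\eqref{eq:main}
holds for $\Lambda_T$ when $-1<q<\alpha$. The function $\Lambda_T$ is convex, and it is
nondecreasing because $\|T\|\ge1$. Hence
$2\Lambda_T(-1+\delta)-\Lambda_T(-1+2\delta)\le\Lambda_T(-1)\le\Lambda_T(-1+\delta)$ for small
$\delta>0$, which extends the result to $q=-1$. It extends no further. Indeed $L$ is convex (as
a limit of convex functions), analytic, non-constant and symmetric about $-1$. For $q<-1$ one
therefore has $L(q)>L(-1)$, whereas $\Lambda_T(q)\le\Lambda_T(-1)$.

\head{Conclusion}
For symmetric L\'evy disorder obeying \eqref{eq:hyp}, Texier's formula follows from two
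identities. The first, Eq.~\eqref{eq:key}, shows that at high energy the GLE is the phase
average of the effect of a single impurity. The second, Eq.~\eqref{eq:lambda}, expresses this
average through the L\'evy exponent near the origin. The sine in \eqref{eq:main} is the
normalisation of the Feynman parameter, while the two Gamma functions and the interval
$]-2-\alpha,\alpha[$ come from one Beta integral. The Gaussian class, $L(q)=q(1+q/2)$, and the
Cauchy class, $L(q)=\frac2\pi(1+q)\tan(\pi q/2)$, need no separate treatment. The argument uses
the continuous rotation of the phase in \eqref{eq:test}, and does not cover lattice models,
where resonant energies would have to be dealt with.

\end{document}
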